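# OPTIMAL DETERMINISTIC RATES FOR BLACK-BOX FORWARD–BACKWARD MAPPINGS WITH MONOTONE LIPSCHITZ OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be monotone and $L$-Lipschitz and let $B$ be maximal monotone on a real Hilbert space, and suppose that $F+B$ has a zero within distance $R$ of the starting point. We study methods that only evaluate the forward–backward mapping $T=J_\mu^B(I-\mu F)$, which need not be nonexpansive. For every fixed $\mu L>0$, the smallest worst-case residual $\|x-Tx\|$ that a deterministic method can obtain from $N$ evaluations in infinite dimension has exact order $RN^{-\nu}$, where $\nu=\frac2\pi\operatorname{arccot}(\mu L)$. This order is attained by a strongly convergent mean value scheme that uses only convex combinations. We also find the optimal exponent for the Davis–Yin mapping when $\mu L<2$, and show that it admits no uniform deterministic rate when $\mu L>2$. Consequences are given for split monotone variational inclusions and general systems of variational inequalities.

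**MSC:** 47H05; 47H09; 47J25; 65Y20

**Keywords:** forward–backward mapping; split variational inclusion; mean value iteration; strong convergence; oracle complexity

## 1. Introduction

Let $H$ be a real Hilbert space. Let $B:H\to2^H$ be maximal monotone, with resolvent $J_\mu^B=(I+\mu B)^{-1}$, and let $F:H\to H$ be monotone and $L$-Lipschitz, where $L>0$. The *variational inclusion problem* asks for $x\in H$ with

$$0\in Fx+Bx. \tag{1.1}$$

For each $\mu>0$, its solution set is the fixed point set $Fix(T)$ of the *forward–backward mapping*

$$T=J_\mu^B(I-\mu F). \tag{1.2}$$

When $B$ is the normal cone of a closed convex set $C$, the resolvent is the projection $P_C$ and (1.1) is a variational inequality.

Several other problems are built from such mappings. Ceng, Wang and Yao [1] reduced their *general system of variational inequalities* to the fixed point problem for

$$G=P_C(I-\mu_1D_1)P_C(I-\mu_2D_2). \tag{1.3}$$

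For a bounded linear operator $A:H_1\to H_2$, Moudafi [2] introduced the *split monotone variational inclusion*

$$0\in f_1x+B_1x,\qquad 0\in f_2(Ax)+B_2(Ax). \tag{1.4}$$

Deepho [3] combined (1.3), problem (1.4) with $f_1=f_2=0$, and the fixed point problem of a strict pseudocontraction in a hybrid extragradient scheme. That scheme uses $G$ only through its values, which it mixes by viscosity and Mann steps. Its convergence proof requires $D_i$ to be $\eta_i$-inverse strongly monotone with $\mu_i<2\eta_i$, so that $G$ is nonexpansive.

For nonexpansive mappings the best possible rate is known, by results of Lieder and of Park and Ryu.

**Theorem LPR** [4, 5] Let $T:H\to H$ be nonexpansive, with a fixed point within distance $R$ of $x_0$. Halpern's iteration $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ satisfies $\|x_N-Tx_N\|\le2R/(N+1)$. In sufficiently high dimension, no deterministic method has a better worst-case order.

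If $F$ is merely monotone, (1.2) can be a linear mapping with an eigenvalue of real part greater than $1$, however small $\mu$ is. The standard remedies, due to Korpelevich [6], Tseng [7], and Malitsky and Tam [8], use $F$ and the resolvent separately, with steps bounded by a multiple of $1/L$. With such separate access, residuals of order $1/N$ are attainable [9].

Averaging of unmodified forward steps has been studied under the name Lookahead. Pethick, Xie and Cevher [10] proved convergence for two inner steps, and Sanyal et al. [11] considered more inner steps under smoothness assumptions. These two results concern iterations with no backward step, where $T$ reveals $F$.

This leads to the following question. *Can (1.1) be solved from the values of $T$ alone without inverse strong monotonicity, and how fast?* The question covers Mann, Ishikawa, Halpern, Lookahead and Anderson iterations applied to $T$. For general $B$, we know of no published rate and of no published lower bound stronger than $1/N$.

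We answer it with the following scheme. Fix $\theta\in(0,\pi/2)$ and put

$$\nu=\frac{2\theta}\pi,\quad s=\sin\theta,\quad S=\Big(1-\frac{s^2}2\Big)I+\frac{s^2}2T,\quad b_n=\prod_{j=1}^n\Big(1-\frac\nu j\Big),\quad c_j=b_{j-1}-b_j, \tag{1.5}$$

where $b_0=1$. Given $\lambda\in(0,1)$ and $a,w\in H$, let $M=\lceil(324/(s^4\lambda))^{1/\nu}\rceil$ and compute

$$\begin{cases}x_n=\lambda a+(1-\lambda)\Big(b_nw+\sum_{j=1}^nc_jy_{n-j}\Big),\\ y_n=Sx_n,\qquad 0\le n<M,\\ \mathcal M(\lambda,a,w)=\frac1M\sum_{n=0}^{M-1}y_n.\end{cases} \tag{1.6}$$

Start from $z_0=v_0=u\in H$. In round $k=1,2,\dots$, compute

$$\begin{cases}a_k=u,\quad w_{k+1}=v_{k-1},\\ w_j=\mathcal M(2^{-j},a_j,w_{j+1}),\quad a_{j-1}=\frac12(a_j+w_j),\qquad j=k,\dots,1,\\ z_k=a_0,\quad v_k=Sz_k.\end{cases} \tag{1.7}$$

Every point produced is a convex combination of $u$ and earlier values of $T$.

We prove that, for any $\mu>0$ and $\theta=\operatorname{arccot}(\mu L)$, the sequence $\{z_k\}$ converges strongly whenever (1.1) is solvable. Its residual after $N$ evaluations is $O(N^{-\nu})$, and no deterministic method has a better worst-case order in infinite dimension. For instance, the optimal rate is $N^{-1/2}$ at $\mu L=1$ and $N^{-1/3}$ at $\mu L=\sqrt3$.

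The proof draws on several earlier ideas. The substitution $x\mapsto x+\mu Fx$ turns $I-T$ into the Douglas–Rachford residual; see [14] for the convex case. A method that sees only $T$ cannot perform this substitution, but the weights $c_j$ make the iteration stable under it. They are the weights of a fractional difference [15]. Fractional derivatives are known to enlarge the stability sector of linear systems [16], and our nonlinear estimate is in the spirit of the multipliers of Zames and Falb [17]. The rounds adapt the recursive regularization of [18, 19], and the limit is identified by Browder's argument [20]. The lower bound combines Nemirovsky's method [21] with a polynomial inequality of Szegő type [22].

## 2. Preliminaries

We use the following standard facts [23].

- A mapping $H\to H$ is firmly nonexpansive if and only if it is the resolvent of a maximal monotone operator.
- Let $D:H\to H$ be *$\eta$-inverse strongly monotone*, that is, $\langle Dx-Dy,x-y\rangle\ge\eta\|Dx-Dy\|^2$ with $\eta>0$. Then $D^{-1}(0)$ is closed and convex, and $x_n\rightharpoonup x$, $Dx_n\to0$ imply $Dx=0$.
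- The variational inequality of a strongly monotone Lipschitz mapping over a nonempty closed convex set has exactly one solution.

The notation (1.5) is kept throughout.

**Definition 2.1.** A mapping $T:H\to H$, with residual $r=I-T$, is *of type $\theta$* if there is $\Phi:H\to H$ such that, for all $x,x'\in H$,

$$\|(\Phi x-x)-(\Phi x'-x')\|\le\cos\theta\,\|x-x'\|, \tag{2.1}$$

$$\langle rx-rx',\Phi x-\Phi x'\rangle\ge s^2\|rx-rx'\|^2. \tag{2.2}$$

Such a $T$ is also of every smaller type, with the same $\Phi$. By (2.1) and the contraction principle, $\Phi$ is a $2$-Lipschitz bijection with Lipschitz inverse. Squaring shows that (2.1) is equivalent to the first inequality in

$$2\langle x-x',\Phi x-\Phi x'\rangle\ge s^2\|x-x'\|^2+\|\Phi x-\Phi x'\|^2\ge2s\|x-x'\|\,\|\Phi x-\Phi x'\|. \tag{2.3}$$

For $\bar x\in H$ we write $\phi_{\bar x}(\eta)=\Phi(\bar x+\eta)-\Phi\bar x$.

**Lemma 2.2.** *Let $T$ be of type $\theta$.*

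*(i) For all $x,\bar x\in H$,*
$$\langle(x-Sx)-(\bar x-S\bar x),\ \phi_{\bar x}(Sx-S\bar x)\rangle\ge0.$$

*(ii) For $t\ge0$ and $a\in H$, the equation $x+t\,rx=a$ has a unique solution $X_t(a)$. If $Fix(T)\neq\emptyset$, then $X_t(u)\to x^*$ as $t\to\infty$, where $x^*$ is the unique fixed point of $T$ satisfying*
$$\langle u-x^*,\Phi p-\Phi x^*\rangle\le0,\quad\forall p\in Fix(T). \tag{2.4}$$

*(iii) For $\lambda\in(0,1]$, the system $x=\lambda a+(1-\lambda)y$, $y=Sx$ has a unique solution, given by $x=X_t(a)$ with $t=s^2(1-\lambda)/(2\lambda)$. Its component $Y_\lambda(a):=y$ is a $\frac1s$-Lipschitz function of $a$.*

*Proof.* (i) Put $\rho=(x-Sx)-(\bar x-S\bar x)=\frac{s^2}2(rx-r\bar x)$. By (2.2), $\langle\rho,\phi_{\bar x}(x-\bar x)\rangle\ge2\|\rho\|^2$. The claim follows because $Sx-S\bar x=x-\bar x-\rho$ and $\phi_{\bar x}$ is $2$-Lipschitz.

(ii) The mapping $r\Phi^{-1}$ is inverse strongly monotone by (2.2), and $\Phi^{-1}$ is strongly monotone by (2.3). Hence $\Phi^{-1}+t\,r\Phi^{-1}$ is bijective, and so is $I+tr$.

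The set $Z=\Phi(Fix(T))$ is the zero set of $r\Phi^{-1}$, so it is closed and convex. Condition (2.4) is the variational inequality of $\Phi^{-1}-u$ over $Z$, and therefore determines $x^*$ uniquely.

Let $x_t=X_t(u)$. By (2.2), $\langle u-x_t,\Phi x_t-\Phi x^*\rangle\ge0$, that is,
$$\langle x_t-x^*,\Phi x_t-\Phi x^*\rangle\le\langle u-x^*,\Phi x_t-\Phi x^*\rangle. \tag{2.5}$$
By (2.3), $\|x_t-x^*\|\le\|u-x^*\|/s$. Thus $rx_t=(u-x_t)/t\to0$, and all weak cluster points of $\Phi x_t$ as $t\to\infty$ lie in $Z$. By (2.4), the right side of (2.5) has nonpositive upper limit. The left side is at least $\frac{s^2}2\|x_t-x^*\|^2$, so $x_t\to x^*$.

(iii) Substituting $y=x-\frac{s^2}2rx$ gives the first assertion. Take solutions $(x,y)$ and $(x',y')$ for $a$ and $a'$. Since $x-y=\lambda(a-y)$, part (i) gives
$$\langle(a-a')-(y-y'),\phi_{x'}(y-y')\rangle\ge0.$$
By (2.3) and the injectivity of $\Phi$, we get $s\|y-y'\|\le\|a-a'\|$. ∎

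The binomial series gives $\sum_{n\ge0}b_n\zeta^n=(1-\zeta)^{\nu-1}$ for $|\zeta|<1$. Since $1-\nu/j\le(1+1/j)^{-\nu}$, we have

$$b_n\le(n+1)^{-\nu},\qquad\sum_{n=0}^{M-1}b_n=M\prod_{j=2}^M\Big(1-\frac\nu j\Big)\le2M^{1-\nu}. \tag{2.6}$$

Moreover,

$$c_j>0,\qquad\sum_{j\ge1}c_j=1,\qquad(1-\zeta)^\nu=1-\sum_{j\ge1}c_j\zeta^j\quad(|\zeta|\le1). \tag{2.7}$$

The next lemma is the source of the exponent $\nu$ in the upper bound.

**Lemma 2.3.** *Let $\phi:H\to H$ satisfy $\phi(0)=0$, and let $\phi-I$ be $\cos\theta$-Lipschitz. For a finitely supported sequence $\{\eta_n\}_{n\in\mathbb Z}$ in $H$, put $(\partial\eta)_n=\eta_n-\sum_{j\ge1}c_j\eta_{n-j}$. Then*
$$\sum_{n\in\mathbb Z}\langle(\partial\eta)_n,\phi(\eta_n)\rangle\ge0.$$

*Proof.* In the complexification of $H$, let $\hat\eta(\omega)=\sum_n\eta_ne^{in\omega}$. By (2.7), $\partial$ multiplies $\hat\eta$ by $m(\omega)=(1-e^{i\omega})^\nu$. Since $|\arg m|\le\nu\pi/2=\theta$, we have $\operatorname{Re}m\ge\cos\theta\,|m|$. Define
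$$\|\eta\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|m(\omega)|\,\|\hat\eta(\omega)\|^2\,d\omega.$$

Let $c_j'>0$ be the coefficients in (2.7) for the exponent $\nu/2$. Then
$$|m(\omega)|=2^{\nu/2}(1-\cos\omega)^{\nu/2}=2^{\nu/2}\sum_{j\ge1}c_j'(1-\cos^j\omega).$$
Each $\cos^j\omega$ is a convex combination of the functions $\cos l\omega$, $0\le l\le j$. Hence $|m(\omega)|=\sum_{l\ge1}\gamma_l|1-e^{il\omega}|^2$ with $\gamma_l\ge0$. Parseval's identity gives
$$\|\eta\|_*^2=\sum_{l\ge1}\gamma_l\sum_n\|\eta_{n+l}-\eta_n\|^2.$$

Consequently the finitely supported sequence $\xi_n=\phi(\eta_n)-\eta_n$ satisfies $\|\xi\|_*\le\cos\theta\,\|\eta\|_*$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_n\langle(\partial\eta)_n,\eta_n+\xi_n\rangle\ge\cos\theta\,\|\eta\|_*^2-\|\eta\|_*\|\xi\|_*\ge0.\qquad∎$$

For the lower bounds, let
$$K_\theta=\{\zeta\in\mathbb C:\ |\zeta|^2\le\operatorname{Re}\zeta+\cot\theta\,\operatorname{Im}\zeta\}.$$
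This is the closed disc with centre $(1+i\cot\theta)/2$ whose boundary passes through $0$.

**Lemma 2.4.** *Every polynomial $q$ with real coefficients and degree at most $n$, where $n\ge1$, satisfies*
$$|q'(0)|\le3(2n+1)^\nu\max_{K_\theta}|q|.$$

*Proof.* Normalize the maximum to be $1$. As $q$ is real, $|q|\le1$ also on the complex conjugate of $K_\theta$. The Möbius involution
$$\tau=\frac\zeta{\zeta-1}=\frac{|\zeta|^2-\zeta}{|\zeta-1|^2}$$
maps the complement of these two discs in the Riemann sphere onto the sector $\Sigma=\{|\arg\tau|<\theta\}$. The rational function $Q(\tau)=q(\tau/(\tau-1))$ thus satisfies $|Q|\le1$ outside $\Sigma$. Its only possible pole is $\tau=1$, of order at most $n$.

The function
$$Q(\tau)\Big(\frac{1-\tau^{1/\nu}}{1+\tau^{1/\nu}}\Big)^n$$
is holomorphic in $\Sigma$. It extends continuously to the boundary, including $\infty$, where its modulus is at most $1$. By the maximum principle, the same bound holds in $\Sigma$.

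Therefore $|Q|\le(1+1/n)^n\le3$ on the whole circle $|\tau|=(2n+1)^{-\nu}$. Cauchy's estimate for $Q'(0)=-q'(0)$ proves the lemma. ∎

A *deterministic method with $N$ evaluations* receives a starting point $u$, chooses queries $x_0,\dots,x_{N-1}$, and returns $x_N$. Each $x_j$ may be an arbitrary function of the answers $Tx_0,\dots,Tx_{j-1}$. The method may also know constants such as $\mu$, $L$ and $R$.

Regard $\mathbb C^m$ as a real Hilbert space. Given a real-linear isometry $U:\mathbb C^m\to H$, a point $p\in H$ and $\zeta\in\mathbb C^m$, write
$$[\zeta]x=U\operatorname{diag}(\zeta)U^*(x-p).$$
This affine mapping has Lipschitz constant $\max_l|\zeta_l|$, and is monotone if all $\operatorname{Re}\zeta_l\ge0$. The mapping $I-[\zeta]$ is firmly nonexpansive if all $|\zeta_l-\frac12|\le\frac12$. With coordinatewise operations,

$$(I-[\zeta])(I-[\zeta'])=I-[\zeta+\zeta'-\zeta\zeta']. \tag{2.8}$$

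**Lemma 2.5.** *Let $H$ be infinite-dimensional, $u\in H$ and $R,\Lambda>0$. Let $K\subset\mathbb C$ be compact, and suppose that $|q'(0)|\le\Lambda\max_K|q|$ for all real polynomials of degree at most $N+1$. For every deterministic method with $N$ evaluations there are $m$, $U$, $p$ and $\zeta\in K^m$, with $\|p-u\|=R$, such that the output for $T=I-[\zeta]$ satisfies $\|x_N-Tx_N\|\ge R/\Lambda$.*

*Proof.* We may take $u=0$. On the finite-dimensional space of these polynomials, consider the functionals $q\mapsto\operatorname{Re}(\epsilon q(\zeta))$ with $|\epsilon|=1$ and $\zeta\in K$. Their convex hull is compact and has support function $\max_K|q|$. By separation, it contains $q\mapsto q'(0)/\Lambda$. Hence there are $\zeta_1,\dots,\zeta_m\in K$ and weights $\pi_l\ge0$ with sum $1$ such that
$$|q'(0)|^2\le\Lambda^2\sum_l\pi_l|q(\zeta_l)|^2 \tag{2.9}$$
for all such $q$. Put $D=\operatorname{diag}(\zeta)$ and $p_0=R(\sqrt{\pi_l})_l$. Let $E_j$ be the real span of $Dp_0,\dots,D^jp_0$, with $E_0=\{0\}$.

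We construct $U$ while the method runs. Suppose that $U$ is defined on $E_j$ and that $x_0,\dots,x_j$ have been chosen. Let $\xi_j\in E_j$ be such that $U\xi_j$ is the projection of $x_j$ onto $UE_j$.

If $j<N$, extend $U$ isometrically to $E_{j+1}$ so that $U(E_{j+1}\ominus E_j)$ is orthogonal to $x_0,\dots,x_j$. Give the answer $x_j-UD(\xi_j-p_0)$, which is defined because $D(\xi_j-p_0)\in E_{j+1}$. If $j=N$, extend $U$ in the same way to all of $\mathbb C^m$.

For the final $U$ we have $U^*x_j=\xi_j$ for all $j$. With $p=Up_0$, all answers are therefore values of $T=I-[\zeta]$. Finally, $D(p_0-\xi_N)=q(D)p_0$ for a real polynomial $q$ of degree at most $N+1$ with $q'(0)=1$. By (2.9),
$$\|x_N-Tx_N\|=\|q(D)p_0\|\ge R/\Lambda.\qquad∎$$

## 3. Main Result

**Theorem 3.1.** *Let $H$ be a real Hilbert space, let $u\in H$ and $\mu,L,R>0$, and put*
$$\theta=\operatorname{arccot}(\mu L),\qquad\nu=\frac{2\theta}\pi,\qquad s=(1+\mu^2L^2)^{-1/2}.$$
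*Let $\mathcal T$ be the class of mappings $T=J_\mu^B(I-\mu F)$, where $F:H\to H$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, and (1.1) has a solution within distance $R$ of $u$.*

*(i) For every $T\in\mathcal T$, the sequence $\{z_k\}$ generated by (1.7) converges strongly to the unique solution $x^*$ of (1.1) such that*
$$\langle u-x^*,\ p-x^*+\mu(Fp-Fx^*)\rangle\le0,\quad\forall p\in Fix(T).$$

*(ii) For every $T\in\mathcal T$ and $N\ge1$, if $k\ge0$ is the number of rounds completed within $N$ evaluations of $T$, then*
$$\|z_k-Tz_k\|\le4\cdot10^4\,s^{-7}\,R\,N^{-\nu}. \tag{3.1}$$

*(iii) If $H$ is infinite-dimensional, then for every deterministic method with $N\ge1$ evaluations there is an affine $T\in\mathcal T$ for which the output satisfies*
$$\|x_N-Tx_N\|\ge\tfrac13R\,(2N+3)^{-\nu}. \tag{3.2}$$

*Furthermore, for any $\theta\in(0,\pi/2)$ and $s=\sin\theta$, parts (i) and (ii) hold for every mapping of type $\theta$ with a fixed point within distance $R$ of $u$, the limit being given by (2.4).*

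*Proof.* The proof has six steps. Steps 2–5 use only that $T$ is of type $\theta$ and has a fixed point $p$ with $\|u-p\|\le R$.

**Step 1.** We show that every $T\in\mathcal T$ is of type $\theta$, with $\Phi=s^2(I+\mu F)$.

For $x,x'\in H$, write $\Delta x=x-x'$, $\Delta r=rx-rx'$ and $\Delta f=\mu(Fx-Fx')$. Since $rx-\mu Fx\in\mu B(Tx)$, the monotonicity of $B$ gives $\langle\Delta r-\Delta f,\Delta x-\Delta r\rangle\ge0$. Hence
$$\langle\Delta r,\Delta x+\Delta f\rangle\ge\|\Delta r\|^2+\langle\Delta f,\Delta x\rangle\ge\|\Delta r\|^2,$$
which is (2.2). Since $\|\Delta f\|\le\cot\theta\,\|\Delta x\|$ and $\langle\Delta f,\Delta x\rangle\ge0$, we also have
$$\|s^2\Delta f-\cos^2\theta\,\Delta x\|^2\le(s^4\cot^2\theta+\cos^4\theta)\|\Delta x\|^2=\cos^2\theta\,\|\Delta x\|^2.$$
This is (2.1).

**Step 2.** We show that the inner iteration (1.6) satisfies

$$\|\mathcal M(\lambda,a,w)-Y_\lambda(a)\|\le\frac s6\,\|w-Y_\lambda(a)\|. \tag{3.3}$$

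Let $\bar y=Y_\lambda(a)$ and $\bar x=\lambda a+(1-\lambda)\bar y$, so that $\bar y=S\bar x$. Put $d=w-\bar y$ and $\phi=\phi_{\bar x}$. For $0\le n<M$, put
$$\eta_n=y_n-\bar y,\qquad\rho_n=(x_n-y_n)-(\bar x-\bar y).$$
By Lemma 2.2(i), $\langle\rho_n,\phi(\eta_n)\rangle\ge0$. Since $b_n+\sum_{j=1}^nc_j=1$, (1.6) gives
$$\eta_n+\rho_n=(1-\lambda)\Big(b_nd+\sum_{j=1}^nc_j\eta_{n-j}\Big).$$

Extend the sequence by $\eta_n=d$ for $-M\le n<0$, and by $\eta_n=0$ for $n<-M$ and for $n\ge M$. Then
$$(\partial\eta)_n=\begin{cases}b_{n+M}\,d,&-M\le n<0,\\ b_{n+M}\,d-\dfrac{\lambda\eta_n+\rho_n}{1-\lambda},&0\le n<M.\end{cases}$$
Apply Lemma 2.3, and use (2.6) and $\langle d,\phi(d)\rangle\le2\|d\|^2$. With sums over $0\le n<M$, we obtain
$$\begin{aligned}\lambda\sum\langle\eta_n,\phi(\eta_n)\rangle&\le4M^{1-\nu}\|d\|^2+M^{-\nu}\|d\|\sum\|\phi(\eta_n)\|\\&\le\Big(4M^{1-\nu}+\frac{M^{1-2\nu}}{2\lambda}\Big)\|d\|^2+\frac\lambda2\sum\|\phi(\eta_n)\|^2.\end{aligned}$$
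By (2.3), the left side is at least $\frac\lambda2\sum(s^2\|\eta_n\|^2+\|\phi(\eta_n)\|^2)$. Since $\lambda M^\nu\ge324/s^4$, it follows that
$$\frac1M\sum\|\eta_n\|^2\le\frac1{s^2}\Big(\frac8{\lambda M^\nu}+\frac1{(\lambda M^\nu)^2}\Big)\|d\|^2\le\frac{s^2}{36}\|d\|^2.$$
The convexity of $\|\cdot\|^2$ yields (3.3).

**Step 3.** For $k\ge1$, put $g_k=Y_{2^{-k}}(u)$ and $\delta_k=\|v_{k-1}-g_k\|$. We show that

$$\|v_k-g_k\|\le\frac{\delta_k}9,\qquad\|z_k-v_k\|\le2^{-k}\Big(\|u-g_k\|+\frac23\delta_k\Big). \tag{3.4}$$

Within round $k$, let $\bar y_j=Y_{2^{-j}}(a_j)$ for $0\le j\le k$, and let $d_j=\|w_j-\bar y_j\|$ for $1\le j\le k$. Then $\bar y_k=g_k$ and $\bar y_0=Sa_0=v_k$. The identity
$$\lambda a+(1-\lambda)y=2\lambda\,\frac{a+y}2+(1-2\lambda)y$$
shows that $\bar y_j=Y_{2^{1-j}}(\frac12(a_j+\bar y_j))$ for $j\ge1$. As $a_{j-1}=\frac12(a_j+w_j)$, Lemma 2.2(iii) gives
$$\|\bar y_{j-1}-\bar y_j\|\le\frac{d_j}{2s}.$$
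By (3.3),
$$d_k\le\frac s6\delta_k,\qquad d_{j-1}\le\frac s6\Big(1+\frac1{2s}\Big)d_j\le\frac{d_j}4\quad(2\le j\le k).$$
Summing a geometric series, we get
$$\|\bar y_j-v_k\|\le\frac{2d_j}{3s},\qquad\|w_j-v_k\|\le\frac{5d_j}{3s}\le\frac5{18}\,4^{j-k}\delta_k.$$
The first of these estimates, with $j=k$, is the first inequality of (3.4). Since $z_k=2^{-k}u+\sum_{j=1}^k2^{-j}w_j$, the second gives
$$\|z_k-v_k\|\le2^{-k}\|u-v_k\|+\frac59\,2^{-k}\delta_k.$$
Using $\|u-v_k\|\le\|u-g_k\|+\delta_k/9$, we obtain the rest of (3.4).

**Step 4.** We prove (i).

By Lemma 2.2, $g_k=SX_{t_k}(u)$ with $t_k=s^2(2^k-1)/2$, and so $g_k\to x^*$. By (3.4),
$$\delta_{k+1}\le\frac{\delta_k}9+\|g_k-g_{k+1}\|. \tag{3.5}$$
Hence $\delta_k\to0$. Now (3.4) gives $v_k\to x^*$ and $z_k\to x^*$. For the $\Phi$ of Step 1, condition (2.4) is the inequality stated in (i).

**Step 5.** We prove (ii).

Since $Y_\lambda(p)=p$, Lemma 2.2(iii) gives $\|g_k-p\|\le R/s$. Thus $\|u-g_k\|$ and $\|g_k-g_{k+1}\|$ are at most $2R/s$. Induction in (3.5) gives $\delta_k\le9R/(4s)$. By (3.4),
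$$\|z_k-Tz_k\|=\frac2{s^2}\|z_k-v_k\|\le\frac{7R}{s^3}\,2^{-k}. \tag{3.6}$$
The bound on $\|z_k-Tz_k\|$ also holds for $k=0$, because (2.2) gives $\|ru\|\le2R/s^2$.

Put $m_j=(324\cdot2^j/s^4)^{1/\nu}$, so that $m_{j+1}\ge2m_j$. Round $k$ uses $1+\sum_{j=1}^k\lceil m_j\rceil\le4m_k$ evaluations, and the first $k$ rounds use at most $8m_k$. If exactly $k$ rounds are completed within $N$ evaluations, then $N<8m_{k+1}$. Therefore
$$2^{-k}\le5184\,s^{-4}N^{-\nu}.$$
Together with (3.6), this proves (3.1).

**Step 6.** We prove (iii).

By Lemma 2.4, we may apply Lemma 2.5 with $K=K_\theta$ and $\Lambda=3(2N+3)^\nu$. This gives a mapping $T=I-[\zeta]$ that satisfies (3.2) and has a fixed point at distance $R$ from $u$. It remains to check that $T\in\mathcal T$.

Put $\sigma=\mu L$ and $\beta_l=(\zeta_l-i\sigma)/(1-i\sigma)$. Then
$$\Big|\beta_l-\frac12\Big|=\frac{|\zeta_l-(1+i\sigma)/2|}{|1-i\sigma|}\le\frac12.$$
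Hence $I-[\beta]=J_\mu^B$ for a maximal monotone $B$. The mapping $F=[iL]$ is monotone and $L$-Lipschitz. By (2.8),
$$J_\mu^B(I-\mu F)=I-[i\sigma+(1-i\sigma)\beta]=T.\qquad∎$$

**Remark 3.2.** The bounds match in $N$ and $R$, with no logarithmic factor. We have not optimized the dependence of the constant in (3.1) on $\mu L$. Only evaluations of $T$ are counted, and (1.6) stores its earlier values. The operator $B$ in Step 6 need not be a subdifferential, so optimality is not asserted for the subclass of variational inequalities.

## 4. Consequent Results

We first remove the need to know $L$.

**Corollary 4.1.** *Let $F:H\to H$ be monotone and $L$-Lipschitz, let $B$ be maximal monotone, and let $\mu>0$. Suppose that (1.1) has a solution within distance $R$ of $u$, and let $T$ be given by (1.2).*

*(i) If round $k$ of (1.7) is run with the parameter $\theta_k=1/k$, then $\{z_k\}$ converges strongly to the solution $x^*$ of Theorem 3.1. The coefficients of this scheme do not depend on $F$, $B$, $L$ or $\mu$.*

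*(ii) There is a deterministic method, independent of $\mu$, $L$ and $R$, whose residual with a budget of $N$ evaluations is $O(R(\log N/N)^\nu)$ as $N\to\infty$. Here $\nu=\frac2\pi\operatorname{arccot}(\mu L)$, and the implied constant depends only on $\mu L$.*

*Proof.* (i) For all large $k$, $T$ is of type $\theta_k$ with the $\Phi$ of Step 1, so (3.4) holds. Now $g_k=X_{t_k}(u)-h_k\,rX_{t_k}(u)$, where $h_k=\frac12\sin^2\theta_k$ and $t_k=h_k(2^k-1)\to\infty$. Thus $g_k\to x^*$, and Step 4 applies.

(ii) Let $m=\lceil\log N\rceil$. For each $1\le j<m$, run (1.7) with exponent $\nu_j=j/m$ for $\lfloor N/m\rfloor$ evaluations. Return the output with the smallest residual; $T$ has already been evaluated at each output. If $m\ge1/\nu$, the index $j=\lfloor m\nu\rfloor$ satisfies $\max\{\nu/2,\nu-1/m\}\le\nu_j\le\nu$. Estimate (3.1) for this run, together with $N^{1/m}\le e$, proves the claim. ∎

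Let $B'$ be a second maximal monotone operator. The mapping of Davis and Yin [13] is

$$Tz=z-x+J_\mu^B(2x-z-\mu Fx),\qquad x=J_\mu^{B'}z. \tag{4.1}$$

If $z$ is a fixed point, then $0\in Fx+Bx+B'x$.

**Corollary 4.2.** *Let $\sigma=\mu L>0$. Consider the mappings (4.1), with $B,B'$ maximal monotone and $F:H\to H$ monotone and $L$-Lipschitz, that have a fixed point within distance $R$ of $u$. For $\sigma<2$, put*
$$\theta=\frac\pi2-2\arctan\frac\sigma2,\qquad\nu=1-\frac4\pi\arctan\frac\sigma2,\qquad s=\frac{4-\sigma^2}{4+\sigma^2}.$$

*(i) If $\sigma<2$, then (1.7) converges strongly to a fixed point and satisfies (3.1).*

*(ii) Let $H$ be infinite-dimensional. The worst-case residual of every deterministic method with $N$ evaluations is at least $\frac s3R(2N+3)^{-\nu}$ if $\sigma<2$, and at least $\frac{\sigma^2-4}{\sigma^2+4}R$ if $\sigma>2$.*

*Proof.* (i) We check that $T$ is of type $\theta$ with $\Phi=s(I+\mu FJ_\mu^{B'})$. Put $a=z-x\in\mu B'x$ and $f=\mu Fx$, and let $\Delta$ denote differences between two arguments $z,z'$. Since $rz-a-f\in\mu B(x-rz)$, the computation of Step 1 gives
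$$\langle\Delta r,\Delta z+\Delta f\rangle\ge\|\Delta r\|^2+\langle\Delta a+\Delta f,\Delta x\rangle\ge\|\Delta r\|^2.$$
As $s\ge s^2$, (2.2) follows.

Next let $g=\Delta z+\frac12\Delta f$. Then $\langle g,\Delta x\rangle\ge\|\Delta x\|^2$, so $\|\Delta f\|\le\sigma\|\Delta x\|\le\sigma\|g\|$. Hence
$$2\langle\Delta z,\Delta z+\Delta f\rangle=2\|g\|^2-\tfrac12\|\Delta f\|^2\ge s\big(2\|g\|^2+\tfrac12\|\Delta f\|^2\big)=s\big(\|\Delta z\|^2+\|\Delta z+\Delta f\|^2\big).$$
Multiplying by $s$ gives the first inequality of (2.3), and thus (2.1). Theorem 3.1 now applies.

(ii) Take $\mu F=[it]$, $\mu B'=[-it/2]$ and $J_\mu^B=I-[\beta]$, where $t_l\in[-\sigma,\sigma]$ and $|\beta_l-\frac12|\le\frac12$. Substitution in (4.1) gives $T=I-[\zeta]$ with
$$\zeta_l=\tfrac12e^{2i\arctan(t_l/2)}+\big(\beta_l-\tfrac12\big).$$
If $\sigma<2$ and $t_l=\sigma$, these values fill the disc $sK_\theta$. Lemma 2.4, rescaled, and Lemma 2.5 give the first bound.

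If $\sigma>2$, put $\psi=2\arctan(\sigma/2)>\pi/2$. The values include every $\varrho e^{i\omega}$ with $0\le\varrho\le\cos(\omega-\psi')$ for some $|\psi'|\le\psi$. They therefore cover the disc about $0$ of radius $\cos(\pi-\psi)=(\sigma^2-4)/(\sigma^2+4)$. Cauchy's estimate and Lemma 2.5 give the second bound. ∎

We now return to the problems considered in [1–3]. A mapping $V$ is $\kappa$-strictly pseudocontractive, with $0\le\kappa<1$, exactly when $I-V$ is $\frac{1-\kappa}2$-inverse strongly monotone.

**Corollary 4.3.** *For $i=1,2$, let $f_i:H_i\to H_i$ be monotone and Lipschitz and let $B_i$ be maximal monotone on a real Hilbert space $H_i$. Let $A:H_1\to H_2$ be bounded and linear, and let $V:H_1\to H_1$ be $\kappa$-strictly pseudocontractive. Suppose that the set $\Omega$ of solutions of (1.4) in $Fix(V)$ is nonempty. For any $\mu>0$, the scheme of Corollary 4.1(i), applied to*
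$$T(x,y)=\Big(J_\mu^{B_1}\big(x-\mu(f_1x+x-Vx+A^*(Ax-y))\big),\ J_\mu^{B_2}\big(y-\mu(f_2y+y-Ax)\big)\Big),$$
*converges strongly to a point $(x^*,Ax^*)$ with $x^*\in\Omega$.*

*Proof.* This is a mapping of the form (1.2) on $H_1\times H_2$, with a monotone Lipschitz forward operator. It fixes $(p,Ap)$ for every $p\in\Omega$. Conversely, at a fixed point $(x,y)$,
$$Vx-x-A^*(Ax-y)\in(f_1+B_1)x,\qquad Ax-y\in(f_2+B_2)y.$$
Comparing with $(p,Ap)$ by monotonicity and adding, we get
$$0\ge\langle x-Vx,x-p\rangle+\|Ax-y\|^2\ge\tfrac{1-\kappa}2\|x-Vx\|^2+\|Ax-y\|^2.$$
So $y=Ax$ and $x\in\Omega$. Now apply Corollary 4.1(i). ∎

Corollary 4.3 merges all the conditions into one forward–backward mapping. The schemes of [1–3] instead compose several such mappings or call them separately. Our last result shows that, without inverse strong monotonicity, neither the composed mapping (1.3) nor the separate mappings for (1.4) permit a uniform deterministic rate.

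**Proposition 4.4.** *Let $H$ be infinite-dimensional, and let $\sigma,R>0$ and $N\ge1$.*

*(i) Consider (1.3) with $C=H$, with each $\mu_iD_i$ monotone and $\sigma$-Lipschitz, and with a fixed point within distance $R$ of $u$. Every deterministic method with $N$ evaluations of $G$ has worst-case residual at least $cR$, where $c>0$ depends only on $\sigma$.*

*(ii) Consider (1.4) with $H_1=H_2=H$, $A=I$, each $B_i$ maximal monotone, each $\mu f_i$ monotone and $\sigma$-Lipschitz, and a solution within distance $R$ of $u$. Put $T_i=J_\mu^{B_i}(I-\mu f_i)$. For every deterministic method with $N$ evaluations of the pair $(T_1,T_2)$, some instance has*
$$\max_{i=1,2}\|x_N-T_ix_N\|\ge\sigma R/2.$$

*Proof.* (i) Let $\beta(\zeta)=(\zeta-i\sigma)/(1-i\sigma)$. Then $\operatorname{Re}\beta(0)>0$ and $|\beta(0)|<\sigma$. These inequalities persist on a disc $|\zeta|\le c$. By (2.8), the choice $\mu_1D_1=[i\sigma]$, $\mu_2D_2=[\beta(\zeta)]$ gives $G=I-[\zeta]$. Apply Lemma 2.5 to this disc, with $\Lambda=1/c$.

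(ii) Take $u=0$ and fix a unit vector $w$. Answer each query $x$ by
$$T_1x=x-(\langle x,w\rangle-\sigma R)w,\qquad T_2x=x-\langle x,w\rangle w. \tag{4.2}$$
Afterwards choose a unit vector $v$ orthogonal to $w,x_0,\dots,x_N$, and put
$$p=Rv,\qquad e_1=\frac{w+\sigma v}{\sqrt{1+\sigma^2}},\qquad e_2=\frac{\sigma w-v}{\sqrt{1+\sigma^2}}.$$
Let $B_1$ and $B_2$ be the normal cones of $p+e_1^\perp$ and $w^\perp$, respectively. Let $f_2=0$ and
$$\mu f_1x=\sigma\big(\langle x-p,e_1\rangle e_2-\langle x-p,e_2\rangle e_1\big).$$
Then $\mu f_1$ is monotone and $\sigma$-Lipschitz, and $p$ solves (1.4). Moreover,
$$x-T_1x=\langle x-p,e_1\rangle(e_1+\sigma e_2)=(\langle x,w+\sigma v\rangle-\sigma R)w.$$
Thus (4.2) holds at $x_0,\dots,x_N$. The two residuals at $x_N$ are $|\langle x_N,w\rangle-\sigma R|$ and $|\langle x_N,w\rangle|$, and their sum is at least $\sigma R$. ∎
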